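\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cG{\mathcal G}
\def\cM{\mathcal M}\def\cP{\mathcal P}\def\cS{\mathcal S}\def\cU{\mathcal U}
\def\cV{\mathcal V}\def\cX{\mathcal X}\def\cY{\mathcal Y}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\TV{\mathrm{TV}}
\def\nan{n_{\rm an}}\def\ntr{n_{\rm tr}}\def\Ean{E_{\rm an}}\def\Etr{E_{\rm tr}}

\title{The Curse and the Blessing of Many Agents:\\ Sample Complexity of Mean-Field Reinforcement Learning\\ With and Without Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

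\begin{abstract}
Mean-field reinforcement learning replaces exchangeable agents by their empirical distribution. This loses nothing for planning. We show that it can cost exponentially many samples in learning. We consider a central controller and $N$ agents with $S$ states each, subject to common shocks of unknown law. At fixed accuracy and up to factors polynomial in $S$, the number of simulated transitions needed to learn a near-optimal policy is $\exp(\Theta(N\log(1+S/N)))$ if the learner sees only distributions, and $\exp(\Theta(N\log(1+S^2/N^2)))$ if it can follow each agent through one transition. The second quantity rises to $e^{\Theta(S)}$ at $N\asymp S$ and then falls, becoming polynomial at $N\asymp S^2/\log S$. The first never falls. For Lipschitz systems on $[0,1]^d$, a large tracked population gives a polynomial sample complexity, whereas every learner that sees only distributions needs $\exp(\Omega(\epsilon^{-d}))$ transitions.
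\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), the number of joint states is exponential in the number of agents, which is known as the curse of many agents. For homogeneous agents, the usual remedy is to forget their identities and to learn in the Markov decision process (MDP) whose state is the distribution of the population \citep{carmona,gu,motte}.

\citet{wang} develop this remedy for a central controller, such as a central bank, whose single action affects everybody. They show that the optimal action-value function depends only on the empirical distribution, and they fit it by kernel regression on mean embeddings. The error bound of their algorithm, MF-FQI, improves with the number of observed agents, which they call a blessing of many agents. However, the bound involves concentration coefficients on a space of distributions and the error of approximating Bellman updates in a kernel space. Neither is controlled in terms of the dynamics of the agents. Moreover, additional agents only reduce the error of observing the population. This leaves open whether symmetry alone breaks the curse, and whether a larger system can be easier to learn than a smaller one.

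In this paper, we answer both questions. We consider $N$ agents with $S$ states each, who move independently given the action, a mean embedding of the population, and an unobserved common shock of arbitrary law. The answers depend on what is recorded. \emph{Anonymous} feedback gives the distribution before and after a transition. \emph{Tracked} feedback also tells which agent went where. Up to an additive $O(\log S)$, the corresponding sample complexities with a simulator satisfy
\[
\log\nan\asymp N\log\Bigl(1+\frac SN\Bigr),\qquad \log\ntr\asymp N\log\Bigl(1+\frac{S^2}{N^2}\Bigr).
\]
Thus, symmetry does not break the curse while $N\lesssim S$. Beyond that point, the anonymous complexity stays at $e^{\Theta(S)}$, while the tracked complexity decays as $e^{\Theta(S^2/N)}$. The reason is that a large tracked population reveals how one and the same shock acts on many states, so that the transition can be replayed for populations that were never visited. A distribution reveals only one aggregate of these effects.

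\vskip4pt
\noindent{\bf Our Contribution.} (i) We determine both sample complexities for all $N$ and $S$, up to constants in the exponent and polynomial factors. (ii) We propose reweighted $Q$-iteration, which needs coverage only of the states of individual agents and no closure assumption on the Bellman operator. For large populations, it has a polynomial sample complexity, also with continuous states or individual actions. (iii) We prove exponential lower bounds for all algorithms that observe only mean-field states, including MF-FQI with any kernels. An exponential gap remains for additive social welfare and a single known initial population.

\vskip4pt
\noindent{\bf Related Works.} The closest work is \citet{wang}, which \citet{chen} extend to pessimistic offline learning. Other methods on the space of distributions discretize the simplex \citep{carmona,gu,lauriere}, at a cost exponential in $S$. Our lower bound shows that, with common noise, no method based on such observations avoids this cost. Model-based guarantees that use the trajectory of a representative agent \citep{pasztor,huang,makkar} concern models without common noise, where a policy determines the flow of the population. \citet{anand} reduce the cost of learning by subsampling agents. The estimation of a fixed Markov chain from aggregate counts is classical \citep{lee,bernstein}. We are not aware of an earlier result that gives the dependence on $N$ above, or an exponential separation between the two kinds of feedback.

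Several of our tools are borrowed. Replaying one realization of the noise underlies \citet{ng} and \citet{sinclair}, where the noise is supplied or observed. We reconstruct its effect by importance weighting. Hiding a codeword from an observer of few coordinates is the idea behind the wiretap channel of \citet{ozarow}. Our bound for anonymous feedback uses the superadditivity of mutual information, as in lower bounds for one-way communication.

\vskip4pt
\noindent{\bf Notations.} We write $\cM(\cS)$ for the distributions on $\cS$, $\cM_N$ for the empirical distributions of $N$ points, and $p(s)$ for the mass of $p$ at $s$. The total variation and $1$-Wasserstein distances are $\TV$ and $W$. Logarithms are natural, and $[k]=\{1,\dots,k\}$. The positive constants $c$ and $C$ may change between lines.

\section{Mean-Field MARL via Tracking}

We first describe the system, then the two kinds of feedback, and finally the algorithm.

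\subsection{Exchangeable Agents with Common Shocks}

Each agent has a state in a compact metric space $(\cS,\rho)$ of diameter at most one. The controller has a finite action set $\cA$ with $|\cA|\ge2$. Let $\cX$ be a compact convex subset of a Hilbert space with diameter at most one, and let $\psi:\cS\to\cX$ be $1$-Lipschitz. The mean embedding of a population $p$ is $\mu_p=\int\psi\,dp$. It models the aggregates, such as prices, through which agents interact.

A \emph{shock} is a map $M:\cS\times\cX\to\cM(\cS)$. Each action $a$ has an unknown law $\Lambda_a$ over shocks. Suppose that the joint state $(s_1,\dots,s_N)$ has empirical distribution $p$ and that the action is $a$. The controller receives $r(p,a)$, a fresh unobserved shock $M\sim\Lambda_a$ is drawn, and given $M$ the agents move independently,
\[
s_i'\sim M(s_i,\mu_p),\qquad i\in[N].
\]

\begin{assumption}[Regularity]\label{asu}
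The reward $r:\cM(\cS)\times\cA\to[0,1]$ is $1$-Lipschitz with respect to $W$. For constants $L_0\ge1$ and $L\ge0$, every shock satisfies
\[
W\bigl(M(s,x),M(t,y)\bigr)\le L_0\,\rho(s,t)+L\,\|x-y\|.
\]
\end{assumption}

Nothing else is assumed about $\Lambda_a$. In the \emph{finite case}, $\cS$ has $S\ge2$ points, $\rho$ is the discrete metric, $W=\TV$, and we take $L_0=1$, which is no restriction. If also $L=0$, a shock is an arbitrary random stochastic matrix. This is the canonical form of exchangeable dynamics, as every exchangeable Feller chain on $\cS^{\mathbb N}$ is driven by independent random stochastic matrices \citep{crane}.

Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$. The optimal values depend on the joint state only through $p$ \citep{wang}, and they satisfy
\[
Q^*(p,a)=r(p,a)+\gamma\,\EE\bigl[V^*(p')\mid p,a\bigr],\qquad V^*(p)=\max_aQ^*(p,a),
\]
where $p'$ is the next empirical distribution. A policy $\pi:\cM_N\to\cM(\cA)$ with value $V^\pi$ is \emph{$\epsilon$-optimal} if $V^\pi\ge V^*-\epsilon$ on $\cM_N$. By $N=\infty$ we mean the system on $\cM(\cS)$ with $p'=\int M(s,\mu_p)\,dp(s)$.

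\subsection{Anonymous and Tracked Feedback}

The learner knows everything except $(\Lambda_a)_{a\in\cA}$. In one \emph{query}, it chooses a joint state and an action, possibly at random and depending on earlier answers, and one transition is simulated. With tracked feedback, the answer is $(s_1',\dots,s_N')$. With anonymous feedback, the answer is $p'$.

We define $\ntr$ and $\nan$ as the least $n\ge1$ with the following property under the respective feedback. For every $\psi$ and $r$, some learner makes at most $n$ queries and, for every $(\Lambda_a)$, outputs an $\epsilon$-optimal policy with probability at least $3/4$. Clearly $\ntr\le\nan$.

The data of MF-FQI consist of independent samples from the mean-field states before and after each transition. They can be generated from anonymous answers with $N=\infty$. Hence our anonymous lower bounds for $N=\infty$ apply to MF-FQI, for any kernels, any number of observed agents, and any sampling distribution chosen without knowledge of $(\Lambda_a)$.

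\subsection{Reweighted $Q$-Iteration}

Let $\lambda=L_0+L$ and
\[
\omega(t)=\sum_{h\ge0}\gamma^h\min\{1,\lambda^ht\}.
\]
Given $\epsilon\in(0,1)$, we define the resolution $\eta\in(0,1)$ by $\omega(\eta)=\epsilon/(80H^2)$. If $\lambda=1$, then $\eta=\epsilon/(80H^3)$. In general, $\omega(t)\le t^\alpha/(1-\gamma\lambda^\alpha)$ for any $\alpha\in(0,1]$ with $\gamma\lambda^\alpha<1$. Thus $1/\eta$ is polynomial in $1/\epsilon$ for fixed $\gamma$ and $\lambda$.

Let $\cG$ be an $\eta$-net of $\cS$ with $S$ points, where $\cG=\cS$ in the finite case. Among the elements of $\cM_N$ supported on $\cG$, let $\cP$ be a maximal set with pairwise total variation distances greater than $\eta$. A volume comparison in $\ell_1$ and a count of histograms give
\begin{equation}\label{eq:net}
|\cP|\le\min\Bigl\{(1+1/\eta)^S,\ \tbinom{N+S}{N}\Bigr\}.
\end{equation}
Let $\Pi:\cM(\cS)\to\cP$ be a nearest-point map for $W$. Then $W(p,\Pi p)\le2\eta$ for all $p\in\cM_N$.

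\begin{definition}[Coverage]
A population $q\in\cM_N$ covers $p\in\cP$ if either $q=p$ or, with $0/0=0$,
\begin{equation}\label{eq:cover}
\sum_{s\in\cG}\frac{p(s)^2}{q(s)}\le\frac{\eta^2N}{S}\qquad\text{and}\qquad L\,\|\mu_p-\mu_q\|\le\eta.
\end{equation}
\end{definition}

The first condition compares two distributions on $\cS$, rather than two laws on $\cM(\cS)$, and it weakens as $N$ grows. For a transition $\tau=((s_i),a,(s_i'))$ from a population $q$ that covers $p$, we define
\begin{equation}\label{eq:rew}
R_\tau(p)=\sum_{i=1}^Nw_i\,\delta_{s_i'},\qquad w_i=\frac{p(s_i)}{N\,q(s_i)}.
\end{equation}
The weights sum to one, and $R_\tau(p)$ estimates where the shock of $\tau$ would have taken $p$. If $q=p$, it is the next empirical distribution and requires no tracking.

Reweighted $Q$-iteration takes a batch of transitions and a confidence level $\delta$. It sets
\[
m=\bigl\lceil\eta^{-2}\bigl(S\log(1+1/\eta)+\log(2|\cA|/\delta)\bigr)\bigr\rceil,\qquad \kappa=\lceil H\log(4H^2/\epsilon)\rceil,
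\]
and proceeds as follows.
\begin{enumerate}
\item For $(p,a)\in\cP\times\cA$, let $\cD(p,a)$ be the first $m$ transitions with action $a$ whose initial population covers $p$. We call the batch \emph{sufficient} if these exist for all $(p,a)$.
\item Starting from $\hat Q_0=0$, compute on $\cP\times\cA$, for $t=0,\dots,\kappa-1$,
\begin{equation}\label{eq:iter}
\hat Q_{t+1}(p,a)=r(p,a)+\frac\gamma m\sum_{\tau\in\cD(p,a)}\max_{a'}\hat Q_t\bigl(\Pi R_\tau(p),a'\bigr).
\end{equation}
\item Output the policy that maximizes $\hat Q_\kappa(\Pi p,\cdot)$ at each $p\in\cM_N$.
\end{enumerate}

\section{Main Results}

Assumption \ref{asu} is in force throughout. We start with a guarantee for an arbitrary batch.

\begin{proposition}[Guarantee under Coverage]\label{prop:batch}
Suppose that the initial state and the action of each transition are chosen based on the past. Then the probability that the batch is sufficient and the output is not $\epsilon$-optimal is at most $\delta$.
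\end{proposition}
\begin{proof}
The proof is given in \S\ref{pf:batch}.
\end{proof}

This guarantee needs no simulator. Consider the finite case with $L=0$, and a single trajectory along which every state holds at least a fraction $\alpha/S$ of the agents. If $N\ge S^2/(\alpha\eta^2)$, each population on the trajectory covers all of $\cP$. Cycling through the actions for $|\cA|m$ steps then gives a sufficient batch.

With a simulator, we can design the populations. Let $\beta=\min\{1,\eta/(2L)\}$, and let $J$ be the largest number of points of $\cX$ with pairwise distances greater than $\beta$. If $L=0$, then $\beta=J=1$.

\begin{theorem}[Upper Bound with Tracking]\label{thm:upper}
Let $N\ge8S/(\beta\eta^2)$ and $B=\lceil8S^2/(\beta\eta^2N)\rceil$. With at most $8^BJ|\cA|m$ tracked queries, chosen in advance, reweighted $Q$-iteration outputs an $\epsilon$-optimal policy with probability at least $1-\delta$.
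\end{theorem}
\begin{proof}
The proof is given in \S\ref{pf:upper}.
\end{proof}

\citet{wang} leave open the case where every agent takes its own action. To model it, let $\cS=\cS_0\times\cU$ be finite, where $\cU$ is the set of individual actions, and let the controller reset the $\cU$-coordinate of each agent before every step.

\begin{corollary}[Individual Actions]\label{cor:ind}
Theorem \ref{thm:upper} holds in this model with $S=|\cS_0||\cU|$, provided that the maximizations in the algorithm also range over the individual actions.
\end{corollary}
\begin{proof}
The proof is given in \S\ref{pf:upper}.
\end{proof}

Our main theorem shows that the exponent $B$ is of the right order, and that tracking is necessary to attain it. We define
\[
\Ean=N\log(1+S/N),\qquad\Etr=N\log(1+S^2/N^2).
\]

\begin{theorem}[Curse and Blessing of Many Agents]\label{thm:law}
Consider the finite case with $0<\epsilon<\gamma/32$.
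\begin{enumerate}
\item[(i)] There are $c,C>0$, depending only on $(\epsilon,\gamma,|\cA|,L,\cX)$, such that for all $N\ge1$ and $S\ge2$,
\begin{align*}
c\,\Ean-C\log S&\le\log\nan\le C\,\Ean+C\log S,\\
c\,\Etr-C\log S&\le\log\ntr\le C\,\Etr+C\log S.
\end{align*}
The lower bound on $\nan$ also holds for $N=\infty$, with $\Ean=S$.
\item[(ii)] If $L=0$, there are $c,C>0$, depending only on $(\gamma,|\cA|)$, such that for all $N\ge CS/\epsilon^2$,
\[
c\,\frac{S^2}{N\epsilon^2}-C\le\log\ntr\le C\,\frac{S^2}{N\epsilon^2}+C\log\frac S\epsilon.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in \S\ref{pf:law}.
\end{proof}

\noindent{\bf Phase Transition.} At fixed accuracy, Theorem \ref{thm:law} identifies three regimes, up to factors polynomial in $S$.
\begin{enumerate}
\item For $N\lesssim S$, both complexities are $\exp(\Theta(N\log(1+S/N)))$. No algorithm improves on the order of the exponent obtained by visiting every histogram.
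\item For $S\lesssim N\lesssim S^2/\log S$, we have $\nan=e^{\Theta(S)}$ and $\ntr=e^{\Theta(S^2/N)}$. The tracked exponent is inversely proportional to the number of agents.
\item For $N\gtrsim S^2/\log S$, $\ntr$ is polynomial in $S$. By Theorem \ref{thm:upper}, it is $O(S)$ for $N\ge S^2$. In contrast, $\nan$ remains $e^{\Theta(S)}$.
\end{enumerate}

We next turn to continuous states, which are the setting of \citet{wang}.

\begin{theorem}[Continuous States]\label{thm:cont}
Let $\cS=[0,1]^d$ with the supremum metric, and let $\cX$ be finite-dimensional. There are $c,C,\epsilon_0>0$, depending only on $(d,\gamma,|\cA|,L_0,L,\cX)$, such that the following holds for $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] If $\epsilon^{-C}\le N<\infty$, then $\ntr\le\epsilon^{-C}$.
\item[(ii)] If $L_0$ exceeds a constant depending only on $d$, and $\epsilon^{-d}\le N\le\infty$, then $\nan\ge\exp(c\,\epsilon^{-d})$.
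\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in \S\ref{pf:cont}.
\end{proof}

The lower bounds so far use a nonlinear reward and require optimality at every population. Neither feature is responsible for the separation.

\begin{theorem}[Additive Welfare from a Known Population]\label{thm:welfare}
There are absolute constants $c,C>0$ with the following property. For $S\ge C$ and $S\le N\le\infty$, there is a family of systems with $S$ states, two actions, and $L=0$, which share a reward $r(p,a)=\int f\,dp$, a horizon $H\asymp\sqrt S$, and an initial population $p_0$. Every anonymous learner whose output $\pi$ satisfies
\[
\EE\bigl[V^*(p_0)-V^\pi(p_0)\bigr]\le H/64
\]
on this family makes at least $\exp(c\sqrt S)$ queries. If $CS^5\le N<\infty$, then $CS^4\log S$ tracked queries suffice.
\end{theorem}
\begin{proof}
The proof is given in \S\ref{pf:welfare}.
\end{proof}

In this family the first action has no effect, so the loss above equals $\|Q^*-Q^\pi\|_{1,\mu}$ for a point mass $\mu$ at $(p_0,a)$. This is the criterion of \citet{wang}. Theorem \ref{thm:welfare} does not contradict their bound. It shows that symmetry does not make the quantities in that bound small.

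\section{Limitation and Future Work}

Our results concern samples and not computation. The table $\cP$ can have exponential size even when the number of queries is polynomial. The constants in the exponents are not optimized, and the upper and lower ones are far apart. We assume that the reward and the embedding are known, and interaction costs the packing number $J$, which is exponential in the dimension of $\cX$. Learning the embedding in the presence of common shocks remains open. So does the exact complexity of online exploration when neither a simulator nor a covering trajectory is available.

\begin{thebibliography}{99}
\bibitem[Anand et al.(2024)]{anand} Anand, E., Karmarkar, I. and Qu, G. (2024). Mean-field sampling for cooperative multi-agent reinforcement learning. arXiv:2412.00661.
\bibitem[Bernstein and Sheldon(2016)]{bernstein} Bernstein, G. and Sheldon, D. (2016). Consistently estimating Markov chains with noisy aggregate data. In \emph{AISTATS}.
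\bibitem[Carmona et al.(2023)]{carmona} Carmona, R., Lauri\`ere, M. and Tan, Z. (2023). Model-free mean-field reinforcement learning: Mean-field MDP and mean-field Q-learning. \emph{Annals of Applied Probability}, 33.
\bibitem[Chen et al.(2021)]{chen} Chen, M., Li, Y., Wang, E., Yang, Z., Wang, Z. and Zhao, T. (2021). Pessimism meets invariance: Provably efficient offline mean-field multi-agent RL. In \emph{NeurIPS}.
\bibitem[Crane(2014)]{crane} Crane, H. (2014). The cut-and-paste process. \emph{Annals of Probability}, 42.
\bibitem[Gu et al.(2021)]{gu} Gu, H., Guo, X., Wei, X. and Xu, R. (2021). Mean-field controls with Q-learning for cooperative MARL: Convergence and complexity analysis. \emph{SIAM Journal on Mathematics of Data Science}, 3.
\bibitem[Huang et al.(2024)]{huang} Huang, J., Yardim, B. and He, N. (2024). On the statistical efficiency of mean-field reinforcement learning with general function approximation. In \emph{AISTATS}.
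\bibitem[Lauri\`ere et al.(2026)]{lauriere} Lauri\`ere, M., Neufeld, A. and Park, K. (2026). Robust Q-learning for mean-field control under Wasserstein uncertainty in common noise. arXiv:2606.20356.
\bibitem[Lee et al.(1970)]{lee} Lee, T. C., Judge, G. G. and Zellner, A. (1970). \emph{Estimating the Parameters of the Markov Probability Model from Aggregate Time Series Data}. North-Holland.
\bibitem[Makkar et al.(2026)]{makkar} Makkar, A., Unger, B., Kwon, J., Lauri\`ere, M., Vinitsky, E. and Efroni, Y. (2026). Towards scaling reinforcement learning to massive populations: Learning mean-field representations. arXiv:2609.02928.
\bibitem[Motte and Pham(2022)]{motte} Motte, M. and Pham, H. (2022). Mean-field Markov decision processes with common noise and open-loop controls. \emph{Annals of Applied Probability}, 32.
\bibitem[Ng and Jordan(2000)]{ng} Ng, A. Y. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. In \emph{UAI}.
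\bibitem[Ozarow and Wyner(1984)]{ozarow} Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. \emph{AT\&T Bell Laboratories Technical Journal}, 63.
\bibitem[P\'asztor et al.(2023)]{pasztor} P\'asztor, B., Krause, A. and Bogunovic, I. (2023). Efficient model-based multi-agent mean-field reinforcement learning. \emph{Transactions on Machine Learning Research}.
\bibitem[Sinclair et al.(2023)]{sinclair} Sinclair, S. R. et al. (2023). Hindsight learning for MDPs with exogenous inputs. In \emph{ICML}.
\bibitem[Wang et al.(2020)]{wang} Wang, L., Yang, Z. and Wang, Z. (2020). Breaking the curse of many agents: Provable mean embedding Q-iteration for mean-field reinforcement learning. In \emph{ICML}.
\end{thebibliography}

\appendix
\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{prop:batch}}\label{pf:batch}

The function $\omega$ is concave and nondecreasing with $\omega(0)=0$. Hence $\omega(bt)\le b\,\omega(t)$ for $b\ge1$. Also $\omega(\eta)\ge H\eta$, since $\lambda\ge1$. We use two lemmas, which are proved in \S\ref{pf:mod} and \S\ref{pf:replay}.

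\begin{lemma}[Continuity]\label{lem:mod}
For $p,q\in\cM_N$ and $a\in\cA$, we have $|Q^*(p,a)-Q^*(q,a)|\le\omega(W(p,q))$. The same bound holds for $V^*$.
\end{lemma}

\begin{lemma}[Replay]\label{lem:replay}
Let $\tau$ be a transition with action $a$ from a population that covers $p\in\cP$. Then
\[
\bigl|\EE V^*(\Pi R_\tau(p))-\EE[V^*(p')\mid p,a]\bigr|\le14\,\omega(\eta).
\]
\end{lemma}

We append to the batch $m$ fictitious transitions from each $(p,a)\in\cP\times\cA$. This does not change the output when the original batch is sufficient, so we may assume that the batch is always sufficient.

Fix $(p,a)$. Whether a transition belongs to $\cD(p,a)$ is decided before its outcome is drawn. The $m$ variables $V^*(\Pi R_\tau(p))$ lie in $[0,H]$, and Lemma \ref{lem:replay} applies to their conditional means. By the Azuma--Hoeffding inequality, their average is within $H\eta$ of the average of these means, except with probability $2e^{-2m\eta^2}$. Let $\hat T$ be the operator in \eqref{eq:iter}. By \eqref{eq:net} and a union bound, with probability at least $1-\delta$,
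\begin{equation}\label{eq:res}
\max_{\cP\times\cA}|\hat TQ^*-Q^*|\le15\,\omega(\eta).
\end{equation}
Since $\hat T$ is a $\gamma$-contraction, it follows that $|\hat Q_\kappa-Q^*|\le15H\omega(\eta)+\gamma^\kappa H$ on $\cP\times\cA$. Lemma \ref{lem:mod} then gives, on all of $\cM_N\times\cA$,
\[
|\hat Q_\kappa(\Pi p,a)-Q^*(p,a)|\le\Delta:=17H\omega(\eta)+\gamma^\kappa H.
\]
The output $\pi$ therefore satisfies $V^*(p)-Q^*(p,\pi(p))\le2\Delta$ everywhere. Summing along its trajectory, we obtain $V^*-V^\pi\le2H\Delta\le34\epsilon/80+\epsilon/2\le\epsilon$. \qed

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:ind}}\label{pf:upper}

It suffices to find at most $8^BJ$ populations such that each $p\in\cP$ is covered by one of them. We then query each of them $m$ times with each action and apply Proposition \ref{prop:batch}.

The condition on $N$ gives $B\le S$. We partition $\cG$ into groups $\cG_1,\dots,\cG_B$ of size at most $2S/B$. Let $v=\lfloor\beta N/(4S)\rfloor$. Then $v\ge\beta N/(8S)$, so $vB\ge S/\eta^2$. Let $\cY\subseteq\cP$ be a maximal set whose embeddings have pairwise distances greater than $\beta$, so that $|\cY|\le J$.

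For $y\in\cY$ and nonnegative integers $g_1,\dots,g_B$ with sum at most $2B$, we build a population $q_{y,g}$ as follows. Starting from $y$, we relocate $vg_b$ agents to each state of $\cG_b$, for every $b$, using distinct agents throughout. This takes at most $v\cdot2B\cdot2S/B\le\beta N$ agents, so it moves the embedding by at most $\beta$. There are $\binom{3B}{B}\le8^B$ vectors $g$.

Given $p\in\cP$, we choose $y\in\cY$ with $\|\mu_y-\mu_p\|\le\beta$ and set $g_b=\lceil Bp(\cG_b)\rceil$. These integers sum to at most $2B$. The population $q=q_{y,g}$ satisfies $L\|\mu_p-\mu_q\|\le2\beta L\le\eta$. Moreover, $Nq(s)\ge vg_b\ge vBp(s)$ for $s\in\cG_b$. Hence
\[
\sum_{s\in\cG}\frac{p(s)^2}{q(s)}\le\frac N{vB}\le\frac{\eta^2N}S,
\]
and $q$ covers $p$. This proves the theorem.

For the corollary, write $\tilde p\sim p$ if the two populations have the same $\cS_0$-marginal. Let $Q^*(p,a)$ be the optimal value after the reset, so that $V^*(p)=\max_{\tilde p\sim p,\,a}Q^*(\tilde p,a)$. If $\tilde p\sim p$, copying the individual actions along an optimal matching of $p$ and $q$ gives $\tilde q\sim q$ with $W(\tilde p,\tilde q)\le W(p,q)$. Thus this maximization preserves the modulus $\omega$, and the proofs of Lemmas \ref{lem:mod} and \ref{lem:replay} are unchanged. In \eqref{eq:iter}, we maximize $\hat Q_t(\Pi\tilde p,a')$ over $\tilde p\sim\Pi R_\tau(p)$ and $a'$, and we modify the output likewise. The additional projection raises the constant in \eqref{eq:res} from $15$ to $17$. The final bound becomes $38\epsilon/80+\epsilon/2\le\epsilon$. \qed

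\subsection{Proof of Theorem \ref{thm:law}}\label{pf:law}

\noindent{\bf Upper bounds.} Take $\delta=1/4$. An anonymous learner queries every $(p,a)\in\cP\times\cA$ exactly $m$ times and uses these transitions as $\cD(p,a)$. The proof of Proposition \ref{prop:batch} gives $\nan\le|\cP||\cA|m$. If $N\le S$, then $\log\binom{N+S}N\le N+\Ean\le3\Ean$. If $N\ge S$, then $\Ean\ge S\log2$. So \eqref{eq:net} gives $\log|\cP|\le C\Ean$ in both cases.

For the tracked bound, suppose first that $N\ge8S/(\beta\eta^2)$. Then $\Etr\ge(S^2/N)\log2$, and we apply Theorem \ref{thm:upper}. Otherwise $S/N$ is bounded below by a constant, so $\Ean\le C\Etr$, and we use $\ntr\le\nan$. The upper bound in (ii) is Theorem \ref{thm:upper} with $\beta=J=1$ and $\eta=\epsilon/(80H^3)$.

\vskip4pt
\noindent{\bf Hard systems.} Let $\sigma=1/512$. We need the following form of the Gilbert--Varshamov bound, proved in \S\ref{pf:code}.

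\begin{lemma}[Code]\label{lem:code}
For $D\ge512$, there is a matrix $G$ over $\mathbb F_2$ with $\lfloor D/25\rfloor$ rows and $D$ columns whose row space $\cC$ has two properties. First, $\log|\cC|\le D/32$. Second, any set of at most $\sigma D$ coordinates of a uniform element of $\cC$ consists of independent fair bits.
\end{lemma}

Fix positive integers $k,\ell,K$ with $D=k\ell\ge512$, and partition $[D]$ into blocks $I_1,\dots,I_k$ of size $\ell$. The states are the \emph{inputs} $(j,x)\in[k]\times[K]$, the \emph{outputs} $\langle i,b\rangle\in[D]\times\{0,1\}$, and the \emph{exits} $\star_1,\dots,\star_k$. There are at most $kK+3D$ of them, and we add unused states to reach $S$. All states other than inputs are absorbing. The shocks ignore the embedding.

Every action other than action $1$ sends $(j,x)$ to $\star_j$. Under action $1$, the shock draws bits $Z_{i,x}$ for $(i,x)\in[D]\times[K]$, and then independent numbers $\xi_{i,x}\sim F_{Z_{i,x}}$. An agent at $(j,x)$ picks $i\in I_j$ uniformly. It moves to $\langle i,1\rangle$ with probability $\xi_{i,x}$, and to $\langle i,0\rangle$ otherwise. We use two versions.
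\begin{itemize}
\item In the \emph{sharp} version, $\theta\in(0,1]$ and $F_b$ is the point mass at $(1+(2b-1)\theta)/2$.
\item In the \emph{blurred} version, $\theta=1/2$, $\ell=1$, and $F_b$ is uniform on $[b/2,(b+1)/2]$. Here we also allow $N=\infty$.
\end{itemize}
In both versions, the agent lands on the bit $Z_{i,x}$ with probability $(1+\theta)/2$, and $\EE(2\xi_{i,x}-1)^2\le4\theta^2/3$.

In the \emph{null} system, all $Z_{i,x}$ are independent fair bits. For $u\in[K]^k$, define $Z^u\in\{0,1\}^D$ by $Z^u_i=Z_{i,u_j}$ for $i\in I_j$. In \emph{system $u$}, the string $Z^u$ is uniform on $\cC$, and the remaining bits are independent and fair. All systems have the reward
\[
r(p)=\max_{z\in\cC}\sum_{i=1}^Dp(\langle i,z_i\rangle)+\Bigl(\frac12+\frac{3\theta}8\Bigr)\sum_{j=1}^kp(\star_j).
\]
This is a maximum of integrals of $[0,1]$-valued functions, so Assumption \ref{asu} holds. Let $p_u$ spread the agents as evenly as possible over the inputs $(j,u_j)$, $j\in[k]$. The next two lemmas, proved in \S\ref{pf:gap} and \S\ref{pf:hide}, show that the codeword matters at $p_u$ but is almost invisible to any fixed query.

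\begin{lemma}[Value Gap]\label{lem:gap}
Let $N\ge D/\theta^2$, and let $p'$ follow $p_u$ under action $1$. Then $\EE r(p')\ge1/2+\theta/2$ in system $u$, and $\EE r(p')\le1/2+\theta/4$ in the null system.
\end{lemma}

\begin{lemma}[Hiding]\label{lem:hide}
Fix a query, and let $P_0$ and $P_u$ be the laws of its answer in the null system and in system $u$. For $u$ uniform on $[K]^k$,
\[
\EE_u\TV(P_u,P_0)\le\zeta:=(e\varphi/\sigma)^{\sigma k},
\]
where
\begin{enumerate}
\item[(a)] $\varphi=\theta\sqrt{N/(KD)}$ for tracked feedback in the sharp version;
\item[(b)] $\varphi=\sqrt{2\log(2K)/K}$ for anonymous feedback in the blurred version, for every $N\le\infty$.
\end{enumerate}
\end{lemma}

Consider a learner with $n$ queries, and let $\PP_0$ and $\PP_u$ be the laws of its transcript, including its output. We couple the two runs maximally, one answer at a time, until they first differ. This bounds $\TV(\PP_u,\PP_0)$ by the $\PP_0$-expectation of the sum of $\TV(P_u,P_0)$ over the queries made. Since $\PP_0$ does not depend on $u$, Lemma \ref{lem:hide} gives
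\begin{equation}\label{eq:adapt}
\EE_u\TV(\PP_u,\PP_0)\le n\zeta.
\end{equation}

We have $Q^*(p_u,1)=\gamma H\,\EE r(p')$, and $Q^*(p_u,a)=\gamma H(1/2+3\theta/8)$ for $a\ne1$. Let $N\ge D/\theta^2$. By Lemma \ref{lem:gap}, action $1$ at $p_u$ is better than the others by at least $\gamma\theta/8$ in system $u$, and worse by at least as much in the null system. If $\epsilon<\gamma\theta/16$, an $\epsilon$-optimal policy thus has $\pi(1\mid p_u)>1/2$ in system $u$ and $\pi(1\mid p_u)<1/2$ in the null system. Success with probability $3/4$ forces $\TV(\PP_u,\PP_0)\ge1/2$ for every $u$. By \eqref{eq:adapt},
\begin{equation}\label{eq:lower}
n\ge\frac1{2\zeta}\qquad\text{whenever }N\ge D/\theta^2\text{ and }\epsilon<\gamma\theta/16.
\end{equation}
It remains to choose the parameters. Let $c_0=(\sigma/(2e))^4$. If $N<512$ or $S$ is bounded by an absolute constant, the lower bounds in (i) hold by enlarging $C$. The same is true in (ii) for bounded $S$. We therefore assume that $S$ is large.

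\vskip4pt
\noindent{\bf Case 1: $512\le N\le c_0S$.} We use the sharp version with $\theta=\ell=1$, $k=D=N$, and $K=\lfloor S/(2N)\rfloor\ge S/(4N)$. It has at most $S/2+3N\le S$ states. Here $\varphi\le2\sqrt{N/S}$, so $e\varphi/\sigma\le(N/S)^{1/4}$. By \eqref{eq:lower},
\[
\log(2\nan)\ge\log(2\ntr)\ge\frac{\sigma N}4\log\frac SN\ge c\,\Etr\ge c\,\Ean.
\]

\noindent{\bf Case 2: tracked feedback and $\theta^2N\ge c_0S$.} Let $\epsilon<\gamma\theta/16$ and
\[
k=\Bigl\lfloor\frac{c_0^2S^2}{2\theta^2N}\Bigr\rfloor\le\frac{c_0S}2.
\]
We claim that $\log(2\ntr)\ge\sigma k$, and we may assume that $k\ge1$. We use the sharp version with $\ell=\lfloor c_0S/k\rfloor$ and $K=\lfloor S/(2k)\rfloor\ge S/(4k)$. Then $c_0S/2\le D\le c_0S\le\theta^2N$, and there are at most $S$ states. Moreover,
\[
\varphi^2\le\frac{8\theta^2Nk}{c_0S^2}\le4c_0\le(\sigma/e^2)^2.
\]
Hence $\zeta\le e^{-\sigma k}$, and \eqref{eq:lower} proves the claim. The choice $\theta=1$ completes the tracked bound in (i), because $\Etr\le S^2/N$. The choice $\theta=32\epsilon/\gamma$ gives the lower bound in (ii).

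\vskip4pt
\noindent{\bf Case 3: anonymous feedback and $c_0S\le N\le\infty$.} Let $K_0$ be a fixed power of two with $\sqrt{2\log(2K_0)/K_0}\le\sigma/e^2$. The blurred version with $K=K_0$ has $(K_0+3)D$ states and $\zeta\le e^{-\sigma D}$. By \eqref{eq:lower}, an anonymous learner needs
\begin{equation}\label{eq:blur}
n\ge e^{\sigma D}/2\qquad\text{whenever }N\ge4D\text{ and }\epsilon<\gamma/32.
\end{equation}
We take $D=\lfloor S\min\{c_0/4,1/(K_0+3)\}\rfloor$ and use $\Ean\le S$. \qed

\subsection{Proof of Theorem \ref{thm:cont}}\label{pf:cont}

For (i), the quantities $1/\eta$, $1/\beta$, $S\le\lceil1/\eta\rceil^d$, $J\le(3/\beta)^{\dim\cX}$, and $m$ are polynomial in $1/\epsilon$. Theorem \ref{thm:upper} applies with $B=1$ once $N\ge8S^2/(\beta\eta^2)$.

For (ii), let $K_1=K_0+3$ and consider the grid $\{0,h,\dots,1\}^d$, where $1/h+1$ is a multiple of $K_1$. We cut it into $D=(1/h+1)^d/K_1$ segments of $K_1$ consecutive points along the first axis. Segment $j$ hosts the inputs, outputs, and exit of block $j$ in the blurred systems with $K=K_0$. Each shock $M$ then moves an agent by at most $K_1h$. For distinct grid points $g$ and $g'$, it follows that
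\[
W(M(g),M(g'))\le\rho(g,g')+2K_1h\le(1+2K_1)\rho(g,g').
\]

Let $\Gamma(s)$ be the law obtained by rounding each coordinate of $s$ to an adjacent grid value, independently and without bias. Coupling coordinate by coordinate gives
\[
W(\Gamma(s),\Gamma(t))\le d\,\rho(s,t),\qquad\TV(\Gamma(s),\Gamma(t))\le(d/h)\,\rho(s,t).
\]
In the continuous system, an agent is first rounded by $\Gamma$ and then moved by $M$. The reward is $(h/d)\,r(\int\Gamma\,dp)$. Assumption \ref{asu} holds with $L_0=d(1+2K_1)$.

Since $\Gamma$ fixes grid points, the system started on the grid is the finite one with rewards scaled by $h/d$. Any anonymous query can be answered by rounding the agents and making one anonymous query to the finite system. So \eqref{eq:blur} applies if $\epsilon<\gamma h/(32d)$ and $N\ge4D$. We take the smallest admissible $h$ with $\epsilon<\gamma h/(32d)$. For small $\epsilon$, we have $h\asymp\epsilon$ and $D\asymp\epsilon^{-d}$. Finally, $4D\le(2/h)^d\le\epsilon^{-d}\le N$. \qed

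\subsection{Proof of Theorem \ref{thm:welfare}}\label{pf:welfare}

We extend the blurred systems with $K=K_0=2^b$, so that the controller builds $p_u$ and selects the codeword by its own actions. Let $T=bD+\lfloor D/25\rfloor+2$ and $\gamma=1-1/T$. Then $H=T$ and $\gamma^T\ge1/4$. The state of an agent consists of a clock in $\{0,\dots,T\}$, a fixed block $j\in[D]$, and a register of $b$ bits. We take the largest $D$ with $(T+1)DK_0\le S$, so that $D\asymp T\asymp\sqrt S$. In $p_0$, the agents are spread as evenly as possible over the blocks, with zero clocks and registers. The clock advances at every step until $T$, where the state is absorbing. The actions are $0$ and $1$, and the steps are as follows.
\begin{enumerate}
\item The first step does nothing.
\item Each of the next $bD$ steps is assigned to one bit of one block. The agents of that block write the action into that bit.
\item In the next step, under either action, an agent in block $j$ with register $x$ moves as the input $(j,x)$ does under action $1$. Its register is replaced by the output bit.
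\item In the $i$-th of the last $\lfloor D/25\rfloor$ steps, action $1$ flips the output bit in all blocks $j$ with $G_{ij}=1$.
\end{enumerate}
Let $f$ be the indicator that the clock is $T$ and the output bit is $0$.

The population entering phase 3 corresponds to $p_x$, for a string $x\in[K_0]^D$ chosen by the controller. Let $p'$ be its successor. The actions in phase 4 select an arbitrary $z\in\cC$, and the return is $\gamma^TH\sum_jp'(\langle j,z_j\rangle)$. By Lemma \ref{lem:gap}, $V^*(p_0)\ge\frac34\gamma^TH$ in system $u$, while every policy has value at most $\frac58\gamma^TH$ in the null system.

All moves outside phase 3 are known and deterministic. Hence an anonymous query to the extended system can be answered with one anonymous query to the blurred system, placing the other agents at an exit. Running the output policy from $p_0$ takes one more such query. The return lies in $[0,\gamma^TH]$, so \eqref{eq:adapt} with $n+1$ queries gives
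\[
\EE_u\EE\bigl[V^*(p_0)-V^\pi(p_0)\bigr]\ge\gamma^TH\bigl(1/8-(n+1)e^{-\sigma D}\bigr).
\]
If the left-hand side is at most $H/64$, then $n+1\ge e^{\sigma D}/16$, which proves the lower bound. For the upper bound, we apply Theorem \ref{thm:upper} with $\epsilon=1/2$, $\delta=1/128$, and $\eta=1/(160H^3)$. For $N\ge CS^5$, we have $B=1$ and $m\le CS^4\log S$. The expected loss is at most $1/2+H/128\le H/64$. \qed

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma \ref{lem:mod}}\label{pf:mod}

Let $t=W(p,q)\le1$. Since $p,q\in\cM_N$, their agents can be matched at average distance $t$. Also $\|\mu_p-\mu_q\|\le t$. We apply the same shock to both populations and couple each matched pair optimally, independently across pairs. By Assumption \ref{asu}, $\EE W(p',q')\le\lambda t$. If every $Q(\cdot,a)$ has modulus $\omega$, then so does $\max_aQ(\cdot,a)$. By Jensen's inequality, the Bellman update of $Q$ then differs between $p$ and $q$ by at most $t+\gamma\omega(\lambda t)=\omega(t)$. Value iteration from zero converges uniformly to $Q^*$, which gives the claim. \qed

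\subsection{Proof of Lemma \ref{lem:replay}}\label{pf:replay}

Let $X_i\sim\nu_i$ be independent, and let $w_i\ge0$ satisfy $\sum_iw_i=1$ and $\sum_iw_i^2\le\eta^2/S$. We first show that
\begin{equation}\label{eq:emp}
\EE\,W\Bigl(\sum_iw_i\delta_{X_i},\sum_iw_i\nu_i\Bigr)\le5\eta/2.
\end{equation}
Rounding both measures to $\cG$ costs at most $2\eta$. After rounding, the variances of the $S$ random masses sum to at most $\sum_iw_i^2$. By the Cauchy--Schwarz inequality, the expected total variation distance is at most $\frac12(S\sum_iw_i^2)^{1/2}\le\eta/2$. Since $W\le\TV$, \eqref{eq:emp} follows.

Let $q$ be the initial population of $\tau$, and write $R=R_\tau(p)$. If $q=p$, we take $p'=R$. Otherwise \eqref{eq:cover} holds, and we generate the successor $p'$ of $p$ with the shock $M$ of $\tau$. Given $M$, the means of $R$ and $p'$ are
\[
\sum_sp(s)M(s,\mu_q)\qquad\text{and}\qquad\sum_sp(s)M(s,\mu_p).
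\]
These are within $L\|\mu_p-\mu_q\|\le\eta$ of each other. The weights in \eqref{eq:rew} satisfy $\sum_iw_i^2=N^{-1}\sum_sp(s)^2/q(s)\le\eta^2/S$. Uniform weights have no larger sum of squares, so \eqref{eq:emp} applies to both $R$ and $p'$. In either case, $\EE W(R,p')\le6\eta$. Since $\Pi R$ is a nearest point,
\[
W(\Pi R,p')\le W(\Pi p',R)+W(R,p')\le2W(R,p')+2\eta.
\]
Thus $\EE W(\Pi R,p')\le14\eta$. Lemma \ref{lem:mod} and Jensen's inequality complete the proof. \qed

\subsection{Proof of Lemma \ref{lem:code}}\label{pf:code}

We choose the columns of $G$ one at a time, so that no column is a sum of at most $\sigma D$ earlier ones, including the empty sum. The binary entropy of $\sigma$ is less than $0.021$ bits. So at most $\sum_{i\le\sigma D}\binom Di\le2^{0.021D}<2^{\lfloor D/25\rfloor}$ vectors are excluded at each step. Any set of at most $\sigma D$ columns is then linearly independent, which makes the corresponding coordinates uniform. Finally, $\log|\cC|\le(D/25)\log2\le D/32$. \qed

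\subsection{Proof of Lemma \ref{lem:gap}}\label{pf:gap}

In system $u$, we take $z=Z^u\in\cC$ in the definition of $r$. Each agent lands on a state $\langle i,Z_i^u\rangle$ with probability $(1+\theta)/2$, which gives the first claim.

For the null system, let $Y_i=p'(\langle i,1\rangle)-p'(\langle i,0\rangle)$. Then
\[
r(p')=\frac12+\frac12\max_{z\in\cC}\sum_i(2z_i-1)Y_i.
\]
The law of $Y$ is invariant under changing the sign of any coordinate. Conditioning on $(|Y_i|)_i$ and applying the maximal inequality for Rademacher sums, we obtain
\[
\EE r(p')\le\frac12+\frac12\sqrt{2\log|\cC|\cdot\EE\|Y\|_2^2}.
\]
Let $n_i$ be the number of agents that pick $i$. It is binomial with mean at most $\lceil N/k\rceil/\ell\le2N/D$, so $\EE[n_i(n_i-1)]\le(2N/D)\,\EE n_i$. All these agents use the same number $\xi$. Therefore
\[
N^2\,\EE Y_i^2=\EE n_i+\EE[n_i(n_i-1)]\,\EE(2\xi-1)^2\le\Bigl(1+\frac{8\theta^2N}{3D}\Bigr)\EE n_i.
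\]
Summing over $i$ gives $\EE\|Y\|_2^2\le1/N+8\theta^2/(3D)\le4\theta^2/D$. For $N=\infty$, the same bound follows from $Y_i=(2\xi_{i,u_i}-1)/D$. Since $\log|\cC|\le D/32$, we conclude that $\EE r(p')\le1/2+\theta/4$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{pf:hide}

Only action $1$ needs to be considered. The null system and system $u$ differ only in the law of $Z^u$, which is uniform on $\{0,1\}^D$ in the former and on $\cC$ in the latter.

\vskip4pt
\noindent{\bf Reduction to erasures.} Suppose that the answer is a function of observations $O_1,\dots,O_D$ which, given $Z^u$, are independent with laws $\nu_{i,Z_i^u}$. Let $\varphi_i=\TV(\nu_{i,0},\nu_{i,1})$. We can write
\[
\nu_{i,b}=(1-\varphi_i)\nu_i+\varphi_i\nu'_{i,b}
\]
with $\nu_i$ not depending on $b$. So the observations can be generated by drawing a visible set $\cV$, which contains each $i$ independently with probability $\varphi_i$, and reading $Z^u$ only on $\cV$. If $|\cV|\le\sigma D$, the bits read have the same law in both systems by Lemma \ref{lem:code}. Hence the total variation distance is at most $\PP(|\cV|>\sigma D)$.

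In both parts below, we show that for uniform $u$ the variables $|\cV\cap I_j|/\ell\in[0,1]$, $j\in[k]$, are independent, and that their sum has mean at most $\varphi k$. The Chernoff bound then gives $\PP(|\cV|>\sigma D)\le(e\varphi/\sigma)^{\sigma k}$, as required.

\vskip4pt
\noindent{\bf Part (a).} We condition on the coordinates picked by the agents, whose law is the same in all systems. Let $O_i$ list the output bits of the agents that pick $i$. For $i\in I_j$, let $n_i$ be the number of these agents that come from $(j,u_j)$. Only their bits depend on $Z^u_i$, and given $Z^u_i$ they are independent Bernoulli variables with mean $(1\pm\theta)/2$. The two laws have Hellinger affinity $(1-\theta^2)^{n_i/2}$, so
\[
\varphi_i\le\sqrt{1-(1-\theta^2)^{n_i}}\le\theta\sqrt{n_i}.
\]
We now average over $u$ and the picks. The sets $\cV\cap I_j$ are independent, because each depends only on $u_j$ and on randomness within block $j$. Each agent is at an input $(j,u_j)$ with probability at most $1/K$, so $\sum_i\EE n_i\le N/K$. By Jensen's inequality,
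\[
\frac{\EE|\cV|}\ell\le\frac\theta\ell\sqrt{\frac{DN}K}=\varphi k.
\]

\noindent{\bf Part (b).} Here $I_j=\{j\}$. Let $O_j$ be the number of agents that move from an input to $\langle j,1\rangle$. The anonymous answer is determined by the query and $(O_j)_j$. We fix $j$ and work in the null system. Let $n_x$ be the number of agents at $(j,x)$, let $n_*=\max_xn_x$, and write $Z_j=(Z_{j,x})_{x\in[K]}$.

The variable $O_j$ takes at most $Kn_*+1$ values. Given $Z_j$, it is a sum of independent counts, one for each $x$. One of these counts is a binomial with $n_*$ trials whose success probability has density at most $2$. Since
\[
\int_0^1\binom{n_*}yt^y(1-t)^{n_*-y}\,dt=\frac1{n_*+1},
\]
that count gives mass at most $2/(n_*+1)$ to each value. The same then holds for $O_j$ given $Z_j$. Subtracting the conditional entropy from the entropy, we bound the mutual information by
\[
I(Z_j;O_j)\le\log(Kn_*+1)-\log\frac{n_*+1}2\le\log(2K),
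\]
regardless of the number of agents. For $N=\infty$ and a query $q$, we take $O_j=\sum_xq(j,x)\xi_{j,x}$ and $q_*=\max_xq(j,x)$, which we may assume to be positive. Then $O_j\in[0,Kq_*]$, and its density given $Z_j$ is at most $2/q_*$. Differential entropies give the same bound.

Let $\varphi_{j,x}$ be the total variation distance between the laws of $O_j$ given $Z_{j,x}=0$ and given $Z_{j,x}=1$. Pinsker's inequality gives $I(Z_{j,x};O_j)\ge\varphi_{j,x}^2/2$. Since the bits $Z_{j,x}$ are independent,
\[
\frac12\sum_x\varphi_{j,x}^2\le\sum_xI(Z_{j,x};O_j)\le I(Z_j;O_j)\le\log(2K).
\]
Thus $K^{-1}\sum_x\varphi_{j,x}\le\varphi$. In the reduction to erasures, $\varphi_j=\varphi_{j,u_j}$ depends only on $u_j$. For uniform $u$, the events $\{j\in\cV\}$ are therefore independent, and each has probability at most $\varphi$. \qed

\end{document}
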